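\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{The Asymptotic Value of the Downlink Privacy Mask\\ in Cloud-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fully observed multivariable linear plant with nondegenerate Gaussian noise, controlled by a cloud through an uplink and a downlink privacy mask. The masks may be nonlinear and have memory, but they share no secret. Assuming that the LQR gain has full row rank, we determine the least mutual-information privacy loss up to a term that vanishes as the cost approaches the LQR optimum. If the secret is the state trajectory, the downlink mask is worth nothing in this limit. If the secret is the disturbance driving the plant, it is worth exactly the Nevanlinna characteristic of the LQR loop gain. This value is attained by placing downlink noise where the loop gain exceeds one and uplink noise elsewhere. For fully actuated plants, we also bound the trade-off at every privacy level. For minimum-variance control, these bounds meet as the dimension and the instability grow, under a subexponential norm condition. In that limit, perfect privacy of the disturbance exactly doubles the cost.
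\end{abstract}

\section{Introduction}
\label{secintro}
A client who outsources feedback control to a cloud can protect its data at two places. An \emph{uplink mask} perturbs the measurements before they are sent, and a \emph{downlink mask} perturbs the commands before they are applied. Both degrade control performance, so the designer needs to know how much privacy each one buys.

Pedram, Tanaka and Hale \cite{pedram} studied this question for a scalar plant with a fixed gain and white Gaussian masks. Their metric was the mutual information between the state trajectory and the cloud's data. They found that the downlink mask is indispensable without process noise, yet optimally switched off in its presence. They left multivariable plants and other metrics open.

Other work restricts either the architecture or the masks. Tanaka \emph{et al.} \cite{tanaka} solved the uplink-only LQG problem for directed information by semidefinite programming. Hayati \emph{et al.} \cite{hayati} designed both masks for multivariable plants by minimizing a convex upper bound over memoryless affine Gaussian masks. Fang and Zhu \cite{fang} optimized colored output noise in open loop, and Kawano and Cao \cite{kawano} compared input and output noise under differential privacy. Weng and Nekouei \cite{weng} derived Bellman equations for hiding a private input from a controller that knows the applied commands.

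To our knowledge, no tight lower bound is available when both masks are arbitrary. The obstacle is that the plant is a channel from the downlink mask to the uplink mask which the cloud cannot observe \cite{li,chen}. The masks can use it to agree on a key, so their perturbations cannot simply be treated as independent noises.

This paper gives lower bounds that account for all such strategies. Under the assumptions of Section~\ref{secprob}, we reach the following conclusions.
\begin{itemize}
\item[(A)] Near the optimal cost, white uplink noise alone is asymptotically optimal for the state-trajectory metric of \cite{pedram}.
\item[(B)] In the same limit, the downlink mask lowers the leakage of the disturbance by exactly the Nevanlinna characteristic of the loop gain. This quantity is positive unless the plant is stable and the loop gain never exceeds one.
\item[(C)] For minimum-variance control of fully actuated plants, we find the entire trade-off for the disturbance in the limit of large dimension and strong instability, with $\|A\|$ subexponential in the dimension. Zero leakage then costs a factor of two.
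\end{itemize}

\textbf{Notation}: We write $X^t=(X_0,\dots,X_t)$. Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and $h$ is differential entropy. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. Eigenvalues and singular values are $\lambda_i$ and $\sigma_i$. We put $\mmse(X|Y)=\EE|X-\EE[X|Y]|^2$ and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\omega})\,d\omega$.

\section{Problem formulation}
\label{secprob}
The client's plant is
\begin{equation}
X_{t+1}=AX_t+BV_t+W_t,\qquad X_0=0,
\end{equation}
where $X_t\in\mathbb{R}^n$, $V_t\in\mathbb{R}^r$, and the $W_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The pair $(A,B)$ is stabilizable and $B$ has rank $r$. A \emph{policy} consists of measurable maps
\begin{equation}
Y_t=f_t(X^t,N),\qquad U_t=c_t(Y^t),\qquad V_t=g_t(U^t,M),
\end{equation}
which describe the uplink mask, the cloud and the downlink mask. Here $N$ and $M$ are the private randomness of the two masks, independent of each other and of $(W_t)$. The variables $N,M,Y_t,U_t$ take values in arbitrary standard Borel spaces. The cloud knows the policy, and any randomness that it uses is included in $Y_t$.

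For $Q\succ0$ and $R\succeq0$, the control cost is
\begin{equation}
C_\infty=\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\EE[X_t^\top QX_t+V_t^\top RV_t].
\end{equation}
Let $P$ be the stabilizing solution of the control Riccati equation, and put
\[
\Theta=R+B^\top PB,\qquad K=\Theta^{-1}B^\top PA,\qquad A_c=A-BK.
\]
We assume throughout that $K$ has rank $r$, which holds whenever $A$ is invertible. \emph{We choose state and input coordinates in which $\Sigma=I$ and $\Theta=I$.} The optimal cost without privacy is then $\tr P$, and we call $C_\infty-\tr P$ the \emph{excess cost}.

We use two privacy metrics:
\begin{equation}
I_\infty(X;Y)=\limsup_{T\to\infty}\frac{I(X^T;Y^T)}{T+1},\qquad
I_\infty(W;Y)=\limsup_{T\to\infty}\frac{I(W^T;Y^T)}{T+1}.
\end{equation}
The first is the metric of \cite{pedram}. The second applies when the secret is the exogenous input, such as a load or an occupancy pattern \cite{weng}. If $M$ is constant, then $X^t$ and $W^{t-1}$ determine each other given $Y^{t-1}$, so the second metric equals the uplink directed information of \cite{pedram,tanaka}.

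Let $L_X(D)$ and $L_W(D)$ be the infima of the two metrics over policies with excess cost at most $D$. Let $L_W^0(D)$ be the infimum of the second metric when, in addition, $M$ is constant. The difference $L_W^0(D)-L_W(D)$ is the value of the downlink mask.

\section{Main Results}

\subsection{Bounds on the performance metrics}
Let $E_t=V_t+KX_t$ be the deviation from the LQR input.
\begin{lemma}
\label{lemcost}
If $\sup_t\EE|E_t|^2\le D$, the excess cost is at most $D$. If the excess cost is less than $D$, then for infinitely many $T$,
\begin{equation}
\label{eqbudget}
\sum\nolimits_{t=0}^T\EE|E_t|^2\le DT.
\end{equation}
\end{lemma}

The next lemma limits the secret that the masks can share through the plant. It adapts a standard argument from secret key agreement \cite{maurer}.
\begin{lemma}
\label{lemkey}
Suppose that \eqref{eqbudget} holds, and let $\Delta_T=h(X_1,\dots,X_T)-h(W^{T-1})$. Then
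\begin{align}
&I(X^T;M|Y^T)\le\Delta_T\le\tfrac12\|B\|^2DT, \label{eqkey}\\
&I(X^T;Y^T)=I(W^{T-1};Y^T,M)+\Delta_T-I(X^T;M|Y^T). \label{eqbalance}
\end{align}
\end{lemma}

\subsection{Value of the downlink mask}
Define the loop gain, the complementary sensitivity and the sensitivity by
\[
\cL(z)=K(zI-A)^{-1}B,\qquad \cT(z)=K(zI-A_c)^{-1}B,\qquad \cS=I-\cT.
\]
They satisfy $\cS=(I+\cL)^{-1}$ and $\cT=\cS\cL$. On the unit circle, let $\Phi(z)=K(zI-A_c)^{-1}[K(zI-A_c)^{-1}]^*\succ0$ be the spectrum of the LQR input. Put
\begin{align}
\ell_0(D)&=\frac12\langle\log\det\Phi\rangle-\frac r2\log\frac Dr,\\
\nu&=\sum_{i=1}^n\log^+|\lambda_i(A)|+\Big\langle\sum_{i=1}^r\log^+\sigma_i(\cL)\Big\rangle. \label{eqnu}
\end{align}
For $r=1$, $\nu$ is the Nevanlinna characteristic of $z\mapsto\cL(1/z)$ on the unit disk. We keep this name for every $r$.

\begin{theorem}
\label{thmvalue}
For every $D>0$,
\begin{align}
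\min\{L_X(D),L_W^0(D)\}&\ge\ell_0(D), \label{eqlow0}\\
L_W(D)&\ge\ell_0(D)-\nu-\big(2r\|B\|+\tfrac12\big)D^{1/3}-\tfrac12\|B\|^2D. \label{eqlow1}
\end{align}
For a fixed plant and cost, as $D\searrow0$, both $L_X(D)$ and $L_W^0(D)$ equal $\ell_0(D)+O(D)$, while $L_W(D)=\ell_0(D)-\nu+O(D^{1/3})$. In particular,
\begin{equation}
\lim_{D\searrow0}\big[L_W^0(D)-L_W(D)\big]=\nu.
\end{equation}
\end{theorem}

The bound on $L_W^0$ is a Shannon lower bound of the kind known from rate-cost theory \cite{kostina}, and serves as the baseline. The main contribution is \eqref{eqlow1}, which holds for all policies.

Since $\det\cS(z)=\det(zI-A)/\det(zI-A_c)$, an eigenvalue of $A$ on the unit circle makes $\cL$ unbounded there. Hence $\nu=0$ if and only if $A$ is Schur stable and $\|\cL\|\le1$ on the unit circle.

\subsection{Joint design of the two masks}
The upper bounds in Theorem~\ref{thmvalue} are attained by additive masks. Let $Y_0=V_0=0$, and for $t\ge1$ let
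\begin{equation}
\label{eqadd}
Y_t=KX_t+N_t,\qquad U_t=-Y_t,\qquad V_t=U_t+M_t.
\end{equation}
Here $(N_t)$ and $(M_t)$ are independent zero-mean stationary Gaussian processes with spectra $\Phi_N$ and $\Phi_M$. If $r=n$, the client may equivalently send $X_t+K^{-1}N_t$ and let the cloud apply the gain, as in \cite{pedram}. Below, scalar functions act on Hermitian matrices through their eigenvalues.

\begin{proposition}
\label{propdesign}
For $0<D<1$, the following designs have excess cost at most $D$.
\begin{itemize}
\item[(i)] If $\Phi_N=\frac DrI$ and $\Phi_M=0$, both metrics are at most $\ell_0(D)+O(D)$.
\item[(ii)] If $\epsilon=D$ and
\begin{equation}
\label{eqspectra}
\Phi_N=\frac Dr\Big[(1-\epsilon)1_{[0,1]}(\cL\cL^*)+\frac\epsilon2I\Big],\qquad
\Phi_M=\frac Dr\Big[(1-\epsilon)1_{(1,\infty)}(\cL^*\cL)+\frac\epsilon2I\Big],
\end{equation}
then $I_\infty(W;Y)\le\ell_0(D)-\nu+O(D)$.
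\end{itemize}
\end{proposition}

Thus the two masks divide the spectrum at the gain crossover. Consider the integrator with deadbeat feedback plotted in \cite{pedram}, for which $\cL=1/(z-1)$. Apart from the small white floor, the downlink mask occupies $|\omega|<\pi/3$ and the uplink mask occupies the rest. Here $\nu\approx0.323$ nats per step. At equal leakage of the disturbance, the downlink mask asymptotically divides the excess cost by $e^{2\nu}\approx1.91$.

\subsection{Privacy-utility trade-off down to zero leakage}
Now let $r=n$, so that $B$ and $K$ are invertible. Define
\[
D_*=n|\det B|^{-2/n},\qquad \alpha=\min_{|z|=1}\sigma_{\min}(\cT(z))>0.
\]
\begin{theorem}
\label{thmcurve}
\begin{itemize}
\item[(i)] For every plant with $r=n$ and every $D>0$,
\begin{equation}
L_W(D)\ge\frac n2\log\frac{D_*}D-n\log\Big(1+\frac1\alpha\Big).
\end{equation}
\item[(ii)] Consider a sequence of plants with $r=n\to\infty$, $\|A\|\le e^{o(n)}$ and $\|K\|^2\le e^{o(n)}D_*$. There are $\epsilon_n\to0$ such that, for every $\ell\ge0$, some policy has $I_\infty(W;Y)\le\ell$ and excess cost at most $(e^{-2\ell/n}+\epsilon_n)D_*$. For $\ell=0$, the entire sequence $(Y_t)$ has the same law for every realization of $(W_t)$.
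\end{itemize}
\end{theorem}

For minimum-variance control, take $B=Q=I$ and $R=0$. Then $P=I$, $K=A$, $\cT=A/z$, $\alpha=\sigma_{\min}(A)$ and $D_*=\tr P=n$. Substitution gives the following.

\begin{corollary}
\label{cortwo}
Let $B=Q=\Sigma=I$ and $R=0$. Suppose that $n\to\infty$, $\sigma_{\min}(A)\to\infty$ and $\|A\|\le e^{o(n)}$. Then, uniformly in $\ell\ge0$,
\begin{equation}
\inf\{C_\infty:\ I_\infty(W;Y)\le\ell\}=n\big(1+e^{-2\ell/n}+o(1)\big).
\end{equation}
\end{corollary}

In this limit, twice the minimum variance is necessary and sufficient for perfect privacy of the disturbance. At the same cost, \eqref{eqlow0} shows that a policy without downlink randomness leaks at least $\log|\det A|-o(n)$ nats per step. The same bound applies to the state metric under every policy, so the state trajectory is not perfectly hidden.

The policy behind Theorem~\ref{thmcurve}(ii) only establishes the limit. In it, the cloud merely relays messages, and the downlink mask runs an exhaustive decoder.

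\section{Proofs}
Fix $T$ and abbreviate $X=(X_1,\dots,X_T)$, $W=W^{T-1}$ and $Y=Y^T$. Note that $I(W^T;Y)=I(W;Y)$. All our lower bounds are continuous in $D$. By Lemma~\ref{lemcost}, it therefore suffices to prove them along horizons satisfying \eqref{eqbudget}.

\subsection{Proof of Lemmas~\ref{lemcost} and \ref{lemkey}}
Under either hypothesis of Lemma~\ref{lemcost}, all $X_t$ and $V_t$ have finite second moments. Completing the square with the Riccati equation gives
\[
\sum_{t=0}^T\EE[X_t^\top QX_t+V_t^\top RV_t]+\EE[X_{T+1}^\top PX_{T+1}]=(T+1)\tr P+\sum_{t=0}^T\EE|E_t|^2.
\]
The first claim follows from $P\succeq0$. Since $Q\succ0$, a finite cost implies $\liminf_T\EE|X_{T+1}|^2/T=0$, which gives the second.

For Lemma~\ref{lemkey}, recall that $Y$ is a function of $(X,N)$ and that $N$ is independent of $M$. Hence
\[
I(X;M|Y)\le I(X,N;M)=I(X;M|N)\le h(X)-h(X|M,N).
\]
Given $(M,N)$, the input $V_t$ is a function of $X^t$. The chain rule therefore gives $h(X|M,N)=h(W)$.

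The map from $X$ to the vectors $X_{t+1}-A_cX_t=BE_t+W_t$, $0\le t<T$, has determinant one. Since $E_t$ is independent of $W_t$, these vectors have total second moment at most $(n+\|B\|^2D)T$. The Gaussian maximum-entropy bound yields $\Delta_T\le\frac{nT}2\log(1+\|B\|^2D/n)$, proving \eqref{eqkey}.

Given $(Y,M)$, the inputs are fixed, so $X$ is an affine image of $W$ with determinant one. Thus $I(X;Y,M)=\Delta_T+I(W;Y,M)$. The chain rule gives \eqref{eqbalance}.

\subsection{Proof of Proposition~\ref{propdesign}}
We first collect facts that are also needed for Theorem~\ref{thmvalue}. Let $Z_t=KX_t$ and $\Omega_t=K\sum_{j<t}A_c^{t-1-j}W_j$. With all filters started at rest,
\begin{equation}
\label{eqomega}
Z=\Omega+\cT E,\qquad\text{equivalently}\qquad \Omega=\cS Z-\cT V.
\end{equation}
Define $\Pi=\cS\max\{\cL\cL^*,1\}\cS^*$ almost everywhere on the unit circle. Then
\begin{equation}
\label{eqpi}
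\cS\cS^*\preceq\Pi,\qquad \cT\cT^*\preceq\Pi,\qquad \tfrac14I\preceq\Pi\preceq\cS\cS^*+\cT\cT^*.
\end{equation}
The bound $\frac14I$ holds because $\cS+\cT=I$ implies $\cS\cS^*+\cT\cT^*\succeq\frac12I$. Jensen's formula gives $\langle\log|\det\cS|\rangle=\sum_i\log^+|\lambda_i(A)|$, and so
\begin{equation}
\label{eqlogpi}
\tfrac12\langle\log\det\Pi\rangle=\nu.
\end{equation}

We use the matrix Szeg\H{o} theorem \cite{wiener}: if $\Psi$ is a bounded Hermitian symbol with $\Psi\succeq cI$ for some $c>0$, then its block Toeplitz matrices $\Psi_T$ of $T\times T$ blocks satisfy $T^{-1}\log\det\Psi_T\to\langle\log\det\Psi\rangle$.

\begin{lemma}
\label{lemszego}
Let a stationary Gaussian process with bounded spectrum drive a stable finite-dimensional filter. Let $\Psi$ be the stationary output spectrum, and let $\Xi_1,\Xi_2,\dots$ be the output when the filter starts at rest. Suppose that $\Psi\succeq cI$ and $\mathrm{Cov}(\Xi_1,\dots,\Xi_T)\succeq cI$ for some $c>0$ and all $T$. Then $h(\Xi_1,\dots,\Xi_T)/T\to\frac12\langle\log\det(2\pi e\Psi)\rangle$.
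\end{lemma}
\begin{IEEEproof}
The two outputs differ by a linear function of the initial filter state. Their covariance matrices thus differ by a matrix of rank at most twice the filter order. The eigenvalues of both lie in a fixed compact subset of $(0,\infty)$. By interlacing, their log-determinants differ by $O(1)$, and Szeg\H{o}'s theorem applies.
\end{IEEEproof}

The vector $\Omega=(\Omega_1,\dots,\Omega_T)$ is obtained from $W$ by inverting a block bidiagonal matrix of norm at most $1+\|A_c\|$ and then applying $K$. Hence $\mathrm{Cov}(\Omega)\succeq\lambda_{\min}(KK^\top)(1+\|A_c\|)^{-2}I$, and
\begin{equation}
\label{eqhomega}
h(\Omega)/T\to\tfrac12\langle\log\det(2\pi e\Phi)\rangle.
\end{equation}

Under \eqref{eqadd}, $E_0=0$ and $E_t=M_t-N_t$ for $t\ge1$. Both designs have $\tr(\Phi_N+\Phi_M)=D$, so Lemma~\ref{lemcost} gives the cost bound. By \eqref{eqomega}, we have $Y=\Omega+\Xi$ with $\Xi=\cS N+\cT M$. Therefore, over times $1,\dots,T$,
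\[
I(W;Y)=h(\Omega+\Xi)-h(\Xi).
\]
Lemma~\ref{lemszego} applies to $\Omega+\Xi$, whose covariance dominates that of $\Omega$.

In design (i), $h(\Xi)=\frac{rT}2\log(2\pi eD/r)$, because the square sections of $\cS$ are unit lower triangular. Thus
\[
I_\infty(W;Y)=\tfrac12\big\langle\log\det(\Phi+\tfrac Dr\cS\cS^*)\big\rangle-\tfrac r2\log\tfrac Dr=\ell_0(D)+O(D).
\]
By Lemma~\ref{lemkey}, $I_\infty(X;Y)$ exceeds this by at most $\|B\|^2D/2$.

In design (ii), the square sections of $\cS$ and $\cT$ sum to the identity. The white floors in \eqref{eqspectra} then give $\mathrm{Cov}(\Xi)\succeq\frac{\epsilon D}{4r}I$, so Lemma~\ref{lemszego} applies to $\Xi$ as well. The singular value decomposition of $\cL$ shows that
\[
1_{[0,1]}(\cL\cL^*)+\cL\,1_{(1,\infty)}(\cL^*\cL)\,\cL^*=\max\{\cL\cL^*,1\}.
\]
The spectrum of $\Xi$ is therefore $\frac Dr[(1-\epsilon)\Pi+\frac\epsilon2(\cS\cS^*+\cT\cT^*)]$. By \eqref{eqpi}, it lies between $(1-\epsilon)\frac Dr\Pi$ and $\frac Dr\Pi$. With \eqref{eqlogpi}, this gives
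\[
I_\infty(W;Y)\le\tfrac12\big\langle\log\det(\Phi+\tfrac Dr\Pi)\big\rangle-\tfrac r2\log\tfrac{(1-\epsilon)D}r-\nu=\ell_0(D)-\nu+O(D).
\]

\subsection{Proof of Theorem~\ref{thmvalue}}
By Proposition~\ref{propdesign}, it remains to prove \eqref{eqlow0} and \eqref{eqlow1}. Take any policy and any $T$ satisfying \eqref{eqbudget}. Stack $Z$, $V$ and $E=Z+V$ over times $0,\dots,T$. Then \eqref{eqomega} reads $\Omega=\bS Z-\bT V$, where $\bS$ and $\bT$ are the sections of the convolution operators with block rows $1,\dots,T$ and block columns $0,\dots,T$. Since $V$ is a function of $(Y,M)$,
\begin{equation}
\label{eqmmse}
\mmse(Z|Y,M)\le\EE|E|^2\le DT.
\end{equation}

Because $Z_0=0$ and $\bS$ is unit lower triangular on the remaining coordinates,
\[
h(\Omega|Y,M)=h(E_1,\dots,E_T|Y,M)\le\tfrac{rT}2\log(2\pi eD/r).
\]
By \eqref{eqhomega}, $I(W;Y,M)\ge I(\Omega;Y,M)\ge T\ell_0(D)-o(T)$. Lemma~\ref{lemkey} gives $I(X;Y)\ge I(W;Y,M)$, and $I(W;Y)=I(W;Y,M)$ if $M$ is constant. This proves \eqref{eqlow0}.

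To prove \eqref{eqlow1}, we give the cloud a weak Gaussian observation of $Z$. After this observation, any pair of masks acts almost like two uncorrelated noises. Removing correlations in this way is an idea from stochastic localization \cite{eldan,elalaoui}.

\emph{Step 1: Choice of the observation.}
Let $\tilde Z_s=\sqrt sZ+G$, where $G$ is standard Gaussian and independent of everything else. Put
\[
\eta_s=\EE[Z|Y,\tilde Z_s,M]-\EE[Z|Y,\tilde Z_s].
\]
For square-integrable $Z$, the I-MMSE formula \cite{guo} states that $I(Z;\tilde Z_\gamma)=\frac12\int_0^\gamma\mmse(Z|\tilde Z_s)\,ds$. Apply it conditionally on $Y$ and conditionally on $(Y,M)$, and subtract. This gives
\[
\frac12\int_0^\gamma\EE|\eta_s|^2ds=I(M;\tilde Z_\gamma|Y)\le I(M;X|Y)\le\tfrac12\|B\|^2DT.
\]
Take $\gamma=D^{-2/3}$. Then some $s\in[0,\gamma]$ satisfies
\begin{equation}
\label{eqeta}
\EE|\eta_s|^2\le\|B\|^2D^{5/3}T.
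\end{equation}
Fix this $s$ and drop the subscript. By \eqref{eqkey}, \eqref{eqmmse} and the I-MMSE formula,
\begin{equation}
\label{eqside}
I(\Omega;\tilde Z|Y)\le I(Z;\tilde Z|Y)=I(M;\tilde Z|Y)+I(Z;\tilde Z|Y,M)\le\tfrac12\big(\|B\|^2D+D^{1/3}\big)T.
\end{equation}

\emph{Step 2: Effective noises.}
Define
\[
N'=Z-\EE[Z|Y,\tilde Z,M],\qquad M'=V-\EE[V|Y,\tilde Z]+\eta.
\]
Since $M'$ is a function of $(Y,\tilde Z,M)$, we have $\EE[N'M'^\top]=0$. Also $N'+M'=E-\EE[E|Y,\tilde Z]$. Hence
\begin{equation}
\label{eqpower}
\EE|N'|^2+\EE|M'|^2\le DT.
\end{equation}
The estimation error $\Omega'=\Omega-\EE[\Omega|Y,\tilde Z]$ equals
\begin{equation}
\label{eqsplit}
\Omega'=\bS(N'+\eta)-\bT(M'-\eta)=\bS N'-\bT M'+(\bS+\bT)\eta.
\end{equation}
Here $\bS+\bT$ merely deletes the block at time $0$.

\emph{Step 3: Entropy bound.}
Deleting columns of a convolution operator decreases the Gram matrix of its rows. Thus \eqref{eqpi} implies
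\[
\bS\bS^\top\preceq\Pi_T,\qquad \bT\bT^\top\preceq\Pi_T,\qquad \Pi_T\succeq\tfrac14I.
\]
So $\Pi_T^{-1/2}\bS$ and $\Pi_T^{-1/2}\bT$ are contractions, and $\|\Pi_T^{-1/2}\|\le2$. Since $N'$ and $M'$ are uncorrelated, \eqref{eqeta}, \eqref{eqpower} and \eqref{eqsplit} give
\[
\big(\EE|\Pi_T^{-1/2}\Omega'|^2\big)^{1/2}\le\sqrt{DT}\,\big(1+2\|B\|D^{1/3}\big).
\]
The Gaussian maximum-entropy bound now yields
\[
h(\Omega|Y,\tilde Z)\le\tfrac12\log\det\Pi_T+\tfrac{rT}2\log(2\pi eD/r)+2r\|B\|D^{1/3}T.
\]
Finally,
\[
I(W;Y)\ge I(\Omega;Y)=h(\Omega)-h(\Omega|Y,\tilde Z)-I(\Omega;\tilde Z|Y).
\]
Divide by $T$ and apply \eqref{eqhomega}, \eqref{eqside}, Szeg\H{o}'s theorem and \eqref{eqlogpi}. This proves \eqref{eqlow1}.

\subsection{Proof of Theorem~\ref{thmcurve}(i)}
When $D$ is not small, $\Delta_T$ is not negligible, so we arrange for it to cancel. For $0\le t<T$, let
\[
F_t=B^{-1}(X_{t+1}-A_cX_t)=E_t+B^{-1}W_t.
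\]
The vector $F$ is the image of $Z$ under a section of $\cT^{-1}(z)=B^{-1}(zI-A_c)K^{-1}$, whose norm is at most $1/\alpha$. By \eqref{eqmmse}, $\mmse(F|Y,M)\le DT/\alpha^2$.

Let $\tilde F=F+G$, with $G\sim\mathcal N(0,\frac D{\alpha n}I)$ independent of everything else. Using \eqref{eqkey} and the maximum-entropy bound,
\begin{align*}
I(W;\tilde F|Y)&\le I(M;\tilde F|Y)+I(F;\tilde F|Y,M)\le\Delta_T+\tfrac{nT}2\log(1+1/\alpha),\\
h(\tilde F|W)&\le h(E^{T-1}+G)\le\tfrac{nT}2\log\big(2\pi e(1+1/\alpha)D/n\big),\\
h(\tilde F)&\ge h(F)=\Delta_T+\tfrac{nT}2\log(2\pi e)-T\log|\det B|.
\end{align*}
Substituting these into $I(W;Y)\ge h(\tilde F)-h(\tilde F|W)-I(W;\tilde F|Y)$ gives
\[
I(W;Y)\ge\tfrac{nT}2\log(D_*/D)-nT\log(1+1/\alpha).
\]

\subsection{Proof of Theorem~\ref{thmcurve}(ii)}
The construction combines two known ideas. Noise injected by a receiver acts as a one-time pad modulo a lattice \cite{lai}, and random causal linear codes protect unstable plants against decoding errors \cite{sahai,sukhavasi}.

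We use Siegel's mean value theorem \cite{siegel}: for $n\ge2$ and $v>0$, there is a random lattice $\Lambda\subset\mathbb{R}^n$ of covolume $v$ such that $\EE\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=v^{-1}\int f$ for every nonnegative measurable $f$.

\emph{Step 1: The policy.}
Fix $\rho>1$. Let $v=(2\pi e\rho^2)^{n/2}$ and $\theta=e^{-\ell/n}$. Take a lattice $\Lambda=\Gamma\mathbb{Z}^n$ of covolume $v$, and let $\mathcal V$ be the Voronoi cell of $B^{-1}\Lambda$. Denote by $m(\Lambda)$ the second moment of the uniform law on $\mathcal V$.

The uplink mask draws independent matrices $H_{t,j}$, $1\le j<t$, such that $\Gamma^{-1}H_{t,j}\Gamma$ has i.i.d.\ entries uniform on $[0,1)$. At time $t\ge1$, it sends the matrices $H_{t,j}$ together with
\begin{equation}
\label{eqmod}
J_t=\Big(X_t+\sum\nolimits_{j<t}H_{t,j}X_j\Big)\bmod\Lambda.
\end{equation}
The cloud forwards this message.

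Among the paths $x_0=0,x_1,\dots,x_t$ consistent with $J_1,\dots,J_t$, the downlink mask selects one minimizing $\sum_{j<t}|w_j|^2$, where $w_j=x_{j+1}-Ax_j-BV_j$. A minimizer exists because the true path is consistent and each sublevel set is finite. Ties are broken lexicographically. With $\hat X_t$ the endpoint of the selected path and $\hat X_0=0$, the applied input is
\[
V_t=-K\hat X_t+M_t,\qquad M_t\ \text{i.i.d.\ uniform on }\theta\mathcal V.
\]
Since $M_t$ has zero mean and is independent of $(X_t,\hat X_t)$,
\begin{equation}
\label{eqlatcost}
\EE|E_t|^2\le\theta^2m(\Lambda)+\|K\|^2\,\EE|\hat X_t-X_t|^2.
\end{equation}

\emph{Step 2: Privacy.}
Condition on $(W_j)$, all the matrices $H$, and $M_0,\dots,M_{t-2}$. These determine $J_1,\dots,J_{t-1}$, and $J_t$ is then a fixed translate of $BM_{t-1}$ modulo $\Lambda$. The set $\theta B\mathcal V$ lies in the fundamental domain $B\mathcal V$ of $\Lambda$. Hence $J_t$ has conditional entropy $\log v-\ell$ on a torus of volume $v$.

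Since $H$ is independent of $W$, the chain rule gives $I(W;Y)\le T\ell$. If $\ell=0$, the $J_t$ are i.i.d.\ uniform given any realization of $(W_j)$ and $H$. This proves both privacy claims.

\emph{Step 3: Decoding error.}
Write $\delta_j=x_j-X_j$. A path is consistent exactly when $\delta_j+\sum_{i<j}H_{j,i}\delta_i\in\Lambda$ for all $j\le t$. It has $w_j=W_j+\delta_{j+1}-A\delta_j$. Say that it has \emph{depth} $k$ if its first nonzero difference is $\delta_{t-k+1}$. This difference is some $\lambda\in\Lambda\setminus\{0\}$.

For each later $j$, the vector $H_{j,t-k+1}\lambda$ is uniform modulo $\Lambda$, because $\Gamma^{-1}\lambda$ is a nonzero integer vector. It is also independent of $W$ and of the other matrices. For each prefix, therefore, $\delta_j$ ranges over a uniformly distributed coset of $\Lambda$.

Let $\varphi(w)=e^{-|w|^2/(2\rho)}$. Its expected sum over a uniform coset is $v^{-1}\int\varphi=(e\rho)^{-n/2}$. Summing over $\delta_t,\delta_{t-1},\dots$ in turn gives
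\begin{equation}
\label{eqpaths}
\EE\sum_{\text{depth }k}\ \prod_{j=t-k}^{t-1}\varphi(w_j)=\xi(\Lambda)\,(e\rho)^{-nk/2},\qquad
\xi(\Lambda)=(e\rho)^{n/2}\sum_{\lambda\in\Lambda\setminus\{0\}}\EE\varphi(W_0+\lambda).
\end{equation}
For Siegel's random lattice, $\xi(\Lambda)$ has mean one.

Let $\chi_k=\sum_{j=t-k}^{t-1}|W_j|^2$ and $a=1+\|A\|^2$. If the selected path has depth $k$, then $\sum_{j=t-k}^{t-1}|w_j|^2\le\chi_k$. By Cauchy--Schwarz,
\[
|\hat X_t-X_t|^2=\Big|\sum_{j=t-k}^{t-1}A^{t-1-j}(w_j-W_j)\Big|^2\le4a^k\chi_k.
\]
If in addition $\chi_k\le nk\rho$, the product in \eqref{eqpaths} for this path is at least $e^{-nk/2}$. By Markov's inequality, these two events occur together with probability at most $\xi(\Lambda)\rho^{-nk/2}$.

For the remaining case, put $u=(1-1/\rho)/2$. As $\chi_k$ is chi-square with $nk$ degrees of freedom,
\[
\EE\big[\chi_k1_{\{\chi_k>nk\rho\}}\big]\le e^{-unk\rho}\,\EE[\chi_ke^{u\chi_k}]=nk\rho\,e^{-nk(\rho-1-\log\rho)/2}.
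\]
With $\kappa=\frac12\min\{\log\rho,\ \rho-1-\log\rho\}>0$, we conclude that
\begin{equation}
\label{eqdecode}
\sup_t\EE|\hat X_t-X_t|^2\le4n\rho\,(1+\xi(\Lambda))\sum_{k\ge1}k\,(ae^{-\kappa n})^k.
\end{equation}
Since $a=e^{o(n)}$, the mean of the right side over $\Lambda$ is $e^{-\kappa n+o(n)}$.

\emph{Step 4: Choice of the lattice.}
We bound the mean of $m(\Lambda)$ by a second-moment argument, as in \cite{ordentlich}. Let $s_0$ be the radius of the ball of volume $v'=v/|\det B|$. Stirling's formula gives $s_0^2=(1+o(1))\rho^2D_*$.

Let $x$ be uniform on $\mathcal V$, let $\mathcal B$ be the ball of radius $s$ centered at the origin, and let $q$ count the points of $B^{-1}\Lambda$ in $x+\mathcal B$. Then $\EE q=\mu:=(s/s_0)^n$, and Siegel's theorem gives
\[
\EE q^2=\mu+\frac1{v'}\,\EE\sum_{\lambda\in B^{-1}\Lambda\setminus\{0\}}\mathrm{vol}\big(\mathcal B\cap(\mathcal B+\lambda)\big)=\mu+\mu^2.
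\]
By Cauchy--Schwarz, $\Pr(|x|>s)=\Pr(q=0)\le1/(1+\mu)$. Thus
\[
\EE\,m(\Lambda)\le s_0^2\int_0^\infty\frac{2y\,dy}{1+y^n}=(1+o(1))\rho^2D_*.
\]

Insert \eqref{eqdecode} into \eqref{eqlatcost}, and fix a lattice for which the resulting bound is at most its mean. Since $\|K\|^2\le e^{o(n)}D_*$, Lemma~\ref{lemcost} bounds the excess cost by $(\rho^2\theta^2+o(1))D_*$, uniformly in $\ell$. Letting $\rho\searrow1$ sufficiently slowly with $n$ completes the proof.

\section{Future Work}
Our bounds meet only in the limits of Theorem~\ref{thmvalue} and of Theorem~\ref{thmcurve} with $n,\alpha\to\infty$. The exact trade-off for a fixed plant at a fixed positive excess cost remains open. In particular, we do not know whether the factor of two in Corollary~\ref{cortwo} is already exact once $\sigma_{\min}(A)$ exceeds a finite threshold. Noisy partial observations and efficient decoders for \eqref{eqmod} also deserve study.

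\end{document}
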